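# Sharp bounds for the monotone iteration of the stochastic Riccati equation in an incomplete market

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim (2004) solved the *stochastic Riccati equation* (SRE) of quadratic hedging and mean-variance portfolio selection by a monotone iteration which freezes the denominator of the equation. We find the worst-case speed of this iteration in Brownian markets with bounded random parameters, each step being solved exactly.

Let $r$ be the interest rate and $\theta$ the market price of risk, and suppose that $\int_0^T(2r-|\theta|^2)dt$ lies in a deterministic interval of length $K$. As $K\to\infty$, the worst relative error after $se^{K/2}$ steps tends to $1/\cosh^2(s/2)$. For each fixed $K$, the worst asymptotic convergence factor is determined exactly by an elementary integral. Extrapolation by pointwise Lipschitz rules, with constants of size $e^{O(K)}$, reduces the number of steps by a factor of at most $O(K)$. The lower bounds hold for one stock with unit volatility and zero interest rate.

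**Key words**– mean-variance portfolio selection; incomplete markets; stochastic Riccati equation; backward stochastic differential equations; monotone iteration; lower bounds.

## 1 Introduction

The subject of this paper is the iteration by which Lim (2004) constructed the solution $p$ of the SRE in an incomplete market. The iteration starts from the solution $p_0$ of a complete-market equation. It obtains $p_{k+1}$ by replacing the denominator $p$ in the SRE with $p_k$ and solving the resulting backward stochastic differential equation (BSDE). Lim proved that $p_k\uparrow p$. We ask how far this statement can be made quantitative, and give matching upper and lower bounds.

Solvability of the SRE was proved independently by Kohlmann and Tang (2002). The closest work to ours is that of Huang, Shao, Wang and Zhang (2026), who develop Lim's construction into a numerical method that also covers cone constraints. They prove that their iteration is a contraction in a logarithmic metric, with a constant obtained from BMO estimates. We know of no earlier lower bound, and no earlier determination of the best rate.

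Our results depend on the parameter $K$ of the abstract. When $r$ is deterministic, $K$ may be any bound on the mean-variance tradeoff $\int_0^T|\theta|^2dt$. The main result (Theorem 5.1) is that the worst-case number of steps needed for relative error $\varepsilon$ is
$$(1+o(1))\,e^{K/2}\log\frac{(1+\sqrt{1-\varepsilon})^2}{\varepsilon},\qquad K\to\infty,$$
uniformly for $\varepsilon$ bounded away from $1$.

For fixed $K$, the worst-case error decays with asymptotic factor $1/\mu$ per step (Theorem 6.1), where $\mu>1$ solves
$$\int_{-\infty}^{\infty}\frac{dw}{w^2-w+2(\mu-w)^+}=K.$$
We also compute the factor when the squared correlation between $p$ and the traded noise is confined to an interval. It stays away from $1$, uniformly in $K$, exactly when that interval omits $1/2$.

Finally, the exponential lower bound survives when the frozen denominator is a pointwise Lipschitz function of all earlier iterates (Theorem 7.1). The slowness is due to freezing, since policy iteration needs only $O(K+\log\log(1/\varepsilon))$ steps.

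The normalized iteration (5) below is a special case of the lower iteration of Huang et al. (2026), so our lower bounds apply to it as well. Our upper bounds are proved for Lim's iteration.

Several ingredients are borrowed. Our main example alternates between the two classical cases in which $p$ or $1/p$ solves a linear equation; see Laurent and Pham (1999) and Biagini, Guasoni and Pratelli (2000). It is modelled on electrical ladder networks and on the staircase laminates of Faraco (2003). The number $\mu$ is an extremal eigenvalue of the kind studied by Pucci (1966), and the special role of squared correlation $1/2$ in the SRE itself appears in Hobson (2004). The proof of Theorem 7.1 follows the finite-propagation principle used for lower bounds in convex optimization; see Nesterov (2004).

Section 2 formulates the problems and Section 3 collects comparison results. Section 4 interprets the iterates financially and introduces the main example. The number of iterations is found in Section 5 and the convergence factor in Section 6. Section 7 treats other iterations, and Section 8 concludes.

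## 2 Problem formulation

### Notation

Let $(W,B)$ be an $(m+d)$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F_t\}$. A process is *regular* if it is progressively measurable and lies between two positive constants. We write $\|\cdot\|$ for the essential supremum over $[0,T]\times\Omega$, and $\mathcal E$ for the stochastic exponential.

### Market model

The $m$ stocks are driven by $W$, and $B$ is not traded. A portfolio $\pi$ generates the wealth
$$dx=rx\,dt+\pi'\sigma\,(dW+\theta\,dt).$$

**Assumption (A):** The processes $r,\theta,\sigma$ are bounded and progressively measurable, and $\sigma\sigma'$ is uniformly positive definite.

The SRE is
$$dp=\Big\{(|\theta|^2-2r)p+2\theta'\Lambda_1+\frac{|\Lambda_1|^2}{p}\Big\}dt+\Lambda_1'dW+\Lambda_2'dB,\qquad p(T)=1.\tag{1}$$
Under (A) it has a unique solution with $p$ regular and $\Lambda=(\Lambda_1,\Lambda_2)$ square integrable; see Lim (2004) or Kohlmann and Tang (2002). The number $p(0)$ is the least value of $Ex(T)^2$ from unit wealth. When $r$ is deterministic, it determines the efficient frontier.

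For regular $R$, replace $|\Lambda_1|^2/p$ in (1) by $|\Lambda_1|^2/R$. This *frozen equation* has a bounded solution by Kobylanski (2000). The solution is unique by Lemma 3.1 below, and we denote it by $\Psi(R)$. Let $p_0$ be the regular solution of (1) with $|\Lambda|^2/p$ in place of $|\Lambda_1|^2/p$. Lim's iteration is
$$p_{k+1}=\Psi(p_k),\qquad k\ge0.\tag{2}$$

### Convergence problems

For $K>0$, let $\mathcal M(K)$ consist of the markets satisfying (A) for which, with some constant $c_0$,
$$c_0\le\int_0^T(2r-|\theta|^2)\,dt\le c_0+K\quad\text{a.s.}\tag{3}$$
Every market satisfying (A) belongs to some $\mathcal M(K)$.

For $0\le a\le b\le1$, let $\mathcal M(K;a,b)$ be the subclass in which $a|\Lambda|^2\le|\Lambda_1|^2\le b|\Lambda|^2$. If $p$ is a smooth function of time and one factor, then $|\Lambda_1|^2/|\Lambda|^2$ is the squared correlation of that factor with the traded noise. Put
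$$e_k(K;a,b)=\sup_{\mathcal M(K;a,b)}\|1-p_k/p\|,\qquad e_k(K)=e_k(K;0,1).$$

**Problem 1:** Find $N(K,\varepsilon)=\min\{k:e_k(K)\le\varepsilon\}$.

**Problem 2:** Find $\lim_k e_k(K;a,b)^{1/k}$.

**Problem 3:** Decide whether extrapolating the frozen denominator avoids the resulting lower bound.

Throughout, $M=e^K$ and $\omega=e^{-K/2}$.

## 3 Comparison results

Fix a market in $\mathcal M(K)$. Multiply $p,\Lambda,p_k$ by $\exp\{\int_0^t(2r-|\theta|^2)ds-c_0\}$, and call the results $P,L,P_k$. Relative errors are unchanged.

Let $\tilde{\mathbb P}$ have density $\mathcal E(-2\int\theta'dW)_T$, and put $\tilde W=W+2\int\theta\,dt$. Then $(\tilde W,B)$ is a $\tilde{\mathbb P}$-Brownian motion, and
$$dP=\frac{|L_1|^2}{P}dt+L_1'd\tilde W+L_2'dB,\qquad P(T)=\gamma,\tag{4}$$
$$dP_{k+1}=\frac{|L^{k+1}_1|^2}{P_k}dt+(L_1^{k+1})'d\tilde W+(L_2^{k+1})'dB,\qquad P_{k+1}(T)=\gamma,\tag{5}$$
where $1\le\gamma\le M$ by (3). We keep the symbol $\Psi$ for the normalized map. Unless stated otherwise, drifts and expectations now refer to $\tilde{\mathbb P}$, and $E_t$ is conditional expectation given $\mathcal F_t$.

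By Itô's formula, $1/P_0$ is a martingale, while $P$ and $1/P$ are submartingales. Hence
$$1\le P_0=1/E_t[1/\gamma]\le P\le E_t[\gamma]\le M.$$

We use two standard facts; see Kazamaki (1994). The martingale part of a bounded continuous submartingale is in BMO. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale.

**Lemma 3.1** *Let $R$ be regular. Let $dY=\alpha\,dt+Z_1'd\tilde W+Z_2'dB$, with $Y$ bounded and its martingale part in BMO. If $\alpha\ge|Z_1|^2/R$ and $Y(T)\le\gamma$, then $Y\le\Psi(R)$. The same holds with all three inequalities reversed.*

**Proof:** Let $\Psi(R)$ be any bounded solution of the frozen equation, with integrand $\bar Z$, and put $\zeta=(\bar Z_1+Z_1)/R$. The drift of $\Psi(R)-Y$ is at most $\zeta'(\bar Z_1-Z_1)$. Since $\int\zeta'd\tilde W$ is in BMO, $\mathcal E(-\int\zeta'd\tilde W)$ defines an equivalent measure. Under this measure $\Psi(R)-Y$ is a bounded supermartingale with nonnegative terminal value. The reversed case is identical. ■

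It follows that $\Psi$ is well defined and increasing, that $1\le\Psi(R)\le M$, and that $P_0\le P_1\le\dots\le P=\Psi(P)$.

**Lemma 3.2** *Consider a market in $\mathcal M(K;a,b)$. Let $\phi\in C^2[1,M]$, and let $\psi$ be continuous and positive. Suppose that for all $x\in[1,M]$ and $h\in[a,b]$,*
$$\phi(x)\le x,\qquad \tfrac12\phi''\ge h\Big(\frac{\phi'^2}{\psi}-\frac{\phi'}{x}\Big).\tag{6}$$
*Then $P_k\ge\psi(P)$ implies $P_{k+1}\ge\phi(P)$.*

**Proof:** Write $|L_1|^2=h(t)|L|^2$ with $h(t)\in[a,b]$. The process $\phi(P)$ has integrand $\phi'(P)L$ and drift $|L|^2(h\phi'/P+\frac12\phi'')$. By (6) this drift is at least $|\phi'L_1|^2/\psi(P)\ge|\phi'L_1|^2/P_k$. Apply Lemma 3.1. ■

All our examples have the following form. Take $m=d=1$, $r=0$ and $\sigma=1$. Given an $\mathcal F_{T/2}$-measurable $\gamma$ with values in $[1,M]$, put
$$\theta(t)=\sqrt{(2/T)\log(M/\gamma)}\;\mathbf 1_{\{t>T/2\}}.\tag{7}$$
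This market satisfies (3) with $c_0=-K$, and its normalized terminal value is $\gamma$. On $[0,T/2]$ we have $\tilde W=W$, and the two measures agree on $\mathcal F_{T/2}$. On $[T/2,T]$, the processes $P$, $P_0$ and every $\Psi(R)$ equal $\gamma$.

## 4 Financial interpretation of the iterates

Let $\varpi_i(A)=e^{-A}A^i/i!$ and $\Pi_k(A)=\sum_{i<k}\varpi_i(A)$.

**Proposition 4.1** *Let $X$ be positive and bounded, with $X(0)=1$ and $dX=Xu'd\tilde W$. Put $A(t)=\int_0^t|u|^2ds$. Then for every $\tau\in[0,T]$,*
$$P_k(0)\le E\Big[X(\tau)^2\big\{P_0(\tau)+\Pi_k(A(\tau))\,(P(\tau)-P_0(\tau))\big\}\Big].\tag{8}$$

**Proof:** Put $V_j=X^2P_j$. Completing the square shows that $V_0$ has nonnegative drift, and that the drift of $V_{j+1}$ is
$$X^2\Big(\frac{|L_1^{j+1}|^2}{P_j}+2u'L_1^{j+1}+|u|^2P_{j+1}\Big)\ge|u|^2(V_{j+1}-V_j).$$
Consider
$$G=(1-\Pi_k(A))V_0+\sum_{i<k}\varpi_i(A)V_{k-i}.$$
We have $\varpi_i'=\varpi_{i-1}-\varpi_i$, with $\varpi_{-1}=0$. The motion of the weights therefore contributes the drift $|u|^2\sum_{i<k}\varpi_i(A)(V_{k-i-1}-V_{k-i})$. This cancels the lower bounds above, so $G$ is a bounded submartingale. Now use $G(0)=P_k(0)$ and $P_j\le P$. ■

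Suppose that $r=\theta=0$ up to $\tau$, so that $X$ is a wealth process. The right side of (8) is then the normalized cost of an investor who is given a complete market at time $\tau$, provided that a Poisson process run on the clock $A=\langle\log X\rangle$ has jumped at least $k$ times. Thus the iteration is slow if incompleteness still matters after much trading. The following markets have this property.

### Ladder markets

Fix $n\ge1$ and $\eta\in(0,1)$. Divide $[0,T/2]$ into $2n+1$ equal intervals, and let $\tau$ be the start of the last one. For $j\le2n$, let $D_j$ be an event of probability $\eta$. It is determined by the increment over interval $j$ of $W$ if $j$ is odd, and of $B$ if $j$ is even. Intervals $2i-1$ and $2i$ form *round* $i$. Let $S_i$ be the event that none of $D_1,\dots,D_{2i}$ occurs, with $S_0=\Omega$.

Define $\gamma$ in (7) as follows.

- If the first $D_j$ to occur has $j$ odd, then $\gamma=M$.
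- If the first $D_j$ to occur has $j$ even, then $\gamma=1$.
- On $S_n$, $\gamma$ is a $\{1,M\}$-valued function of the increment of $B$ over the last interval, to be specified.

Equation (4) can be solved backwards, one interval at a time. On a $B$-interval, $P$ is a martingale and $L_1=0$. On a $W$-interval, $1/P$ is a martingale and $L_2=0$. If $P=x$ on $S_i$ at the end of round $i$, its earlier values on that event are
$$y=(1-\eta)x+\eta\ \text{ at mid-round},\qquad \frac{y}{1-\eta+\eta y/M}\ \text{ at the start}.\tag{9}$$
In the variable $\omega x$, one round is therefore the fractional linear map with matrix
$$U=\begin{pmatrix}1&\eta\omega/(1-\eta)\\ \eta\omega&1+\eta^2\omega^2/(1-\eta)\end{pmatrix},\qquad\det U=1.\tag{10}$$

## 5 Number of iterations

For $0<\varepsilon<1$ put
$$s(\varepsilon)=2\operatorname{artanh}\sqrt{1-\varepsilon}=\log\frac{(1+\sqrt{1-\varepsilon})^2}{\varepsilon},$$
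so that $\cosh^{-2}(s(\varepsilon)/2)=\varepsilon$.

**Theorem 5.1**

1. *There is an absolute constant $C$ such that $N(K,\varepsilon)\le Ce^{K/2}\log(2/\varepsilon)$ for all $K>0$ and $0<\varepsilon<1$.*
2. *Fix $\varepsilon_0<1$. As $K\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$,*
$$N(K,\varepsilon)=(1+o(1))\,s(\varepsilon)\,e^{K/2}.$$
*In particular, if $K\to\infty$ and $ke^{-K/2}\to s\in(0,\infty)$, then $e_k(K)\to\cosh^{-2}(s/2)$.*

*The lower bound holds already for the error at time $0$ in ladder markets, where $\theta$ takes only the values $0$ and $\sqrt{2K/T}$.*

We first construct barriers which are valid in every market, and deduce the upper bounds. We then match them by applying Proposition 4.1 to a ladder market.

### Preliminaries

The following lemma is proved in the Appendix.

**Lemma 5.1** *For $1/M\le\beta<1$ put $\kappa_\beta=1+(1-\beta)/\sqrt{\beta M}\in(1,2)$. There are functions $\phi_\beta\in C^2[1,M]$ with the following properties.*

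1. *$\beta x\le\phi_\beta(x)\le x$.*
2. *$\frac12\phi_\beta''=(\kappa_\beta\phi_\beta'^2/\phi_\beta-\phi_\beta'/x)^+$.*
3. *For fixed $0<\beta<\bar\beta<1$, we have $\phi_\beta\ge(1-o(1))(\beta/\bar\beta)\phi_{\bar\beta}$ uniformly on $[1,M]$ as $M\to\infty$.*

**Proposition 5.1** *In every market in $\mathcal M(K)$ the following hold.*

1. *If $P_k\ge c\,\phi_\beta(P)$ with $0<c\le1$, then $P_{k+j}\ge\min(1,c\kappa_\beta^j)\,\phi_\beta(P)$.*
2. *If $P_k\ge\phi_\beta(P)$, then $1-P_{k+j}/P\le(1-\beta)\lambda_\beta^{-j}$, where $\lambda_\beta=1+\omega\sqrt\beta/\kappa_\beta$.*

**Proof:** By Lemma 5.1, the pair $\phi=\min(1,c\kappa_\beta)\phi_\beta$, $\psi=c\phi_\beta$ satisfies (6) for all $h\in[0,1]$. This proves part 1.

The pairs $(\phi_\beta,\phi_\beta/\kappa_\beta)$ and $(x,x)$ both satisfy (6). Since $\phi'^2/\psi$ is jointly convex in $(\phi',\psi)$, so does the pair
$$\phi=x-t(x-\phi_\beta),\qquad\psi=x-t(x-\phi_\beta/\kappa_\beta),\qquad 0\le t\le1.$$
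From $\phi_\beta\ge\beta x$ we get $\phi_\beta\ge\frac{\beta}{1-\beta}(x-\phi_\beta)$, and hence $x-\phi_\beta/\kappa_\beta\ge\lambda_\beta(x-\phi_\beta)$. By Lemma 3.2,
$$P-P_i\le\lambda_\beta t\,(P-\phi_\beta(P))\quad\Longrightarrow\quad P-P_{i+1}\le t\,(P-\phi_\beta(P)).$$
Take $t=\lambda_\beta^{-1},\lambda_\beta^{-2},\dots$ in turn. ■

### Proof of Theorem 5.1: upper bounds

Let $k(\beta)$ be the least $k$ such that $P_k\ge\phi_\beta(P)$ in every market in $\mathcal M(K)$.

Let $1/M\le\beta_0\le1/4$ and $\beta_j=4^{-j}\beta_0$. Let $J\le K+1$ be the first index with $\beta_J<1/M$. Then $P_0\ge1\ge\beta_JP$.

Suppose that $P_k\ge\beta_{j+1}P$ for some $j<J$. By Proposition 5.1, a further $\lceil\log(4/\beta_j)/\log\kappa_{\beta_j}\rceil$ steps give an iterate above $\phi_{\beta_j}(P)\ge\beta_jP$. Since $\log\kappa_{\beta_j}\ge1/(4\sqrt{\beta_jM})$, summation yields
$$k(\beta_0)\le K+1+24\sqrt{\beta_0M}\,\log(1/\beta_0).\tag{11}$$

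For part 1 we may assume $M\ge4$, because $\mathcal M(K)$ increases with $K$. Take $\beta_0=1/4$ in (11), and apply part 2 of Proposition 5.1 with $\lambda_{1/4}\ge1+\omega/4$.

For fixed $\beta<\bar\beta$, part 3 of Lemma 5.1 and part 1 of Proposition 5.1 give
$$\omega k(\bar\beta)\le\omega k(\beta)+\frac{\sqrt{\bar\beta}}{1-\bar\beta}\log\frac{\bar\beta}{\beta}+o(1).$$
Sum this over a partition of $[\beta_0,\beta]$. Let $K\to\infty$, then refine the partition, and finally let $\beta_0\to0$ using (11). The result is
$$\limsup_{K\to\infty}\omega k(\beta)\le\int_0^\beta\frac{dv}{\sqrt v\,(1-v)}=s(1-\beta).$$
Since $N(K,\varepsilon)\le k(1-\varepsilon)$, this is the required upper bound for fixed $\varepsilon$. Monotonicity in $\varepsilon$ makes it uniform on compact subintervals of $(0,1)$.

For $\varepsilon\le\varepsilon_1$, part 2 of Proposition 5.1 with $\beta=1-\varepsilon_1$ gives, uniformly,
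$$\omega N(K,\varepsilon)\le s(\varepsilon_1)+o(1)+(1+o(1))\frac{\log(\varepsilon_1/\varepsilon)}{\sqrt{1-\varepsilon_1}}.$$
Here $s(\varepsilon_1)+\log(\varepsilon_1/\varepsilon)\le s(\varepsilon)$. As $\varepsilon_1$ may be arbitrarily small, the upper bound is uniform on $(0,\varepsilon_0]$.

### Proof of Theorem 5.1: lower bound

Fix $\ell>0$. Take the ladder market with $\eta=\ell/n$ in which, on $S_n$, $\gamma$ equals $1$ or $M$ with probability $1/2$ each. Off $S_n$ we have $P(\tau)=P_0(\tau)=\gamma$. On $S_n$,
$$\omega P(\tau)=\frac{M+1}{2\sqrt M}=\coth\alpha,\qquad \omega P_0(\tau)=\frac{2\sqrt M}{M+1}=\tanh\alpha.$$
This defines $\alpha>0$, and $\alpha\to0$ as $K\to\infty$.

Let $Q$ solve (4) on $[0,\tau]$ with terminal value $P_0(\tau)$. It is constructed exactly as $P$ was, and obeys (9). As $n\to\infty$, uniformly in $j\le n$,
$$U^j=\begin{pmatrix}\cosh j\eta\omega&\sinh j\eta\omega\\ \sinh j\eta\omega&\cosh j\eta\omega\end{pmatrix}+o(1).$$
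Therefore, with $t=\omega\ell+\alpha$,
$$\omega P(0)\to\coth t,\qquad\omega Q(0)\to\tanh t.\tag{12}$$
Moreover, for large $n$ all the mid-round values $y$ of $Q$ on $S_n$ are at most $\sqrt M$.

Let $X$ be continuous with $X(0)=1$, constant on each $B$-interval, and such that $XQ$ is constant on each $W$-interval. Keep it constant after $\tau$. Then $X$ is a bounded positive martingale driven by $W$, as Proposition 4.1 requires. By (9), for large $n$,
$$X(\tau)\ge(1-\eta+\eta\omega)^{-n}\ge e^{\ell(1-\omega)}\quad\text{on }S_n.\tag{13}$$

For $0\le\delta<1$ put $\lambda=\delta(1+\delta)/2$. The process $X^{2+\delta}Qe^{-\lambda A}$ is a bounded martingale. Indeed, on a $B$-interval it is a multiple of $Q$. On a $W$-interval it is a multiple of $X^{1+\delta}e^{-\lambda A}$, which has zero drift.

Taking $\delta=0$ gives $E[X(\tau)^2P_0(\tau)]=Q(0)$. For $\delta>0$, (13) and $Q\ge1$ give
$$E\big[X(\tau)^2e^{-\lambda A(\tau)};S_n\big]\le e^{-\delta\ell(1-\omega)}Q(0).$$
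Also $\Pi_k(A)\le(1-\lambda)^{-k}e^{-\lambda A}$ and $P(\tau)-P_0(\tau)\le M\mathbf 1_{S_n}$. Substitution in (8) yields
$$P_k(0)\le Q(0)\big\{1+M(1-\lambda)^{-k}e^{-\delta\ell(1-\omega)}\big\}.\tag{14}$$

Now take $\delta=\sqrt\omega$, with $K$ so large that $\delta<1/4$, and choose
$$\ell=\frac{(1+2\delta)k/2+2K/\delta}{1-4\delta}.$$
Since $-\log(1-\lambda)\le\delta/2+\delta^2$, the second term in braces in (14) is at most $e^{-K-2\omega\ell}$. Let $n\to\infty$, and use (12) and $\cosh^{-2}t\ge e^{-2t}$. We obtain
$$e_k(K)\ge\cosh^{-2}t-e^{-K-2\omega\ell}\ge(1-e^{2\alpha-K})\cosh^{-2}t.$$

As $K\to\infty$, we have $2t=(1+o(1))\omega k+o(1)$ uniformly in $k$. If $e_k(K)\le\varepsilon\le\varepsilon_0$, the last display forces $2t\ge s(\varepsilon)-o(1)$, uniformly in $\varepsilon$. Since $s(\varepsilon)\ge s(\varepsilon_0)>0$, it follows that $\omega k\ge(1-o(1))s(\varepsilon)$.

The limit of $e_k(K)$ follows because $e_k(K)$ is nonincreasing in $k$. ■

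## 6 Computation of the convergence factor

Assume that $0\le a\le b\le1$, $a<1$ and $b>0$. Define
$$F_\nu(w)=w^2-w+2\max_{a\le h\le b}h(\nu-w),\qquad \mathcal K(\nu)=\int_{-\infty}^\infty\frac{dw}{F_\nu(w)}.$$
By the minimax theorem, $\min_wF_\nu(w)=\max_h\{2h\nu-(1+2h)^2/4\}$. Hence $F_\nu$ is everywhere positive exactly when
$$\nu>\mu_\infty:=\min_{h\in[a,b],\,h>0}\frac{(1+2h)^2}{8h}\ge1.$$
On $(\mu_\infty,\infty)$ the function $\mathcal K$ is continuous and strictly decreasing, and it tends to $0$ at infinity. It tends to $\infty$ at $\mu_\infty$, because $F_{\mu_\infty}$ is locally Lipschitz and has a zero. So there is a unique $\mu=\mu(K;a,b)>\mu_\infty$ with $\mathcal K(\mu)=K$.

**Theorem 6.1** *For every $K>0$ and $a,b$ as above,*
$$\lim_{k\to\infty}e_k(K;a,b)^{1/k}=1/\mu.$$
*For each $\nu>\mu$ there is a single market of the form (7) in $\mathcal M(K;a,b)$, and a constant $c>0$, such that $1-p_k(0)/p(0)\ge c\nu^{-k}$ for all $k$.*

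**Proof:** For $\nu>\mu_\infty$ let $u_\nu$ solve
$$\tfrac12x^2u''+\max_{a\le h\le b}h(\nu u-xu')=0,\qquad u(1)=0,\quad u'(1)=1.\tag{15}$$
Its zeros are simple, by uniqueness for this equation. Before its next zero, $w=xu'/u$ satisfies $dw/d\log x=-F_\nu(w)$, starting from $+\infty$. That zero therefore lies at $x=e^{\mathcal K(\nu)}$. We shall also use the identity
$$x^2\Big(\frac{\phi'^2}{\psi}-\frac{\phi'}x\Big)=g+\frac{g^2}{\psi},\qquad g:=x\phi'-\psi.\tag{16}$$

*Upper bound.* Take $\mu_\infty<\nu_1<\nu<\mu$. Since $\mathcal K(\nu)>K$, the function $u(x)=u_\nu(cx)$ is positive on $[1,M]$ for some $c>1$. It satisfies the differential equation in (15). For small $s>0$ put $\phi=x-su$ and $\psi=x-\nu_1su$. Then $g=s(\nu_1u-xu')$, and
$$\tfrac12x^2\phi''\ge h\{g+s(\nu-\nu_1)u\},\qquad h\in[a,b].$$
As $g^2/\psi=O(s^2)$ and $\min u>0$, condition (6) holds for all $s$ up to some $s_0>0$. By Theorem 5.1 there is $k_0$, the same for all markets in the class, with $P-P_{k_0}\le s_0u(P)$. Lemma 3.2 then gives $P-P_{k_0+j}\le s_0\nu_1^{-j}u(P)$. Let $\nu_1\uparrow\mu$.

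*Lower bound.* Take $\nu>\mu$, so that $u_\nu$ changes sign in $(1,M)$. Approximate a measurable maximizer in (15), in $L^1[1,M]$, by a smooth function $h$ with values in $[a,b]\cap(0,1)$. If the approximation is close enough, Gronwall's inequality shows that the solution of
$$\tfrac12x^2u''+h(x)(\nu u-xu')=0,\qquad u(1)=0,\quad u'(1)=1,$$
also changes sign in $(1,M)$. Let $M_1\in(1,M)$ be its first zero after $1$.

Put $v(t)=(T/2-t)^{-1/2}$. Start $Y$ in $(1,M_1)$, let
$$dY=v^2h(Y)Y\,dt+vY\big(\sqrt{h(Y)}\,dW+\sqrt{1-h(Y)}\,dB\big),$$
and stop it at $1$ or $M_1$. On the clock $\int v^2dt$, the process $\log Y$ has unit variance and bounded drift. This clock diverges at $T/2$, so $Y$ stops before $T/2$ almost surely. Take $\gamma=Y(T/2)$ in (7). Then $Y$ is a regular solution of (4), so $P=Y$ and $|L_1|^2=h(Y)|L|^2$. The market therefore belongs to $\mathcal M(K;a,b)$.

Let $\mathcal L=\frac12x^2\partial_x^2+hx\partial_x$. Then $P_0=1/G(Y)$, where $\mathcal LG=0$ and $G=1/x$ at both endpoints. The function $f=G-1/x$ vanishes at the endpoints, and $\mathcal Lf=-(1-h)/x<0$. It is thus strictly concave in the natural scale of $\mathcal L$, and so $f\ge c(x-1)(M_1-x)$ for some $c>0$. Since $x-1/G=xf/G\ge f$, there is $s_0>0$ with
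$$P_0\le Y-s_0u(Y).$$

Now put $\phi=x-su$ and $\psi=x-\nu su$, with $0<\nu s\le s_0$. Then $\frac12x^2\phi''=hg\le h(g+g^2/\psi)$, and $\phi(\gamma)=\gamma$. By (16) and the reversed form of Lemma 3.1, $P_k\le\psi(Y)$ implies $P_{k+1}\le\phi(Y)$. Hence $P-P_k\ge s_0\nu^{-k}u(Y)$ for all $k$. ■

**Corollary 6.1**

1. *If $a=b=h\in(0,1)$, then $\displaystyle\mu=\frac{(1+2h)^2}{8h}+\frac{\pi^2}{2hK^2}$.*
2. *As $K\to\infty$, the factor $1/\mu$ increases to $\max_{a\le h\le b}8h/(1+2h)^2$. This is less than $1$ if and only if $1/2\notin[a,b]$.*
3. *If $a<1/2<b$, then as $K\to\infty$,*
$$\log(\mu-1)=-\frac{(1-2a)(2b-1)}{2(b-a)}K+O(1).$$
*For $[a,b]=[0,1]$ we have $\mu-1\sim e^{-K/2}$.*

**Proof:** In part 1, $\mathcal K(\mu)=\pi\{2h\mu-(1+2h)^2/4\}^{-1/2}$. Part 2 says that $\mu\downarrow\mu_\infty$. For part 3, split the integral at $w=\mu$ to obtain
$$K=I(2\mu-1-2a)+I(2b+1-2\mu),\qquad I(c)=\int_0^\infty\frac{dv}{v^2+cv+\mu(\mu-1)}.$$
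As $\mu\downarrow1$, we have $I(c)=c^{-1}\log\{c^2/(\mu-1)\}+o(1)$, locally uniformly in $c>0$. Both claims follow. ■

With constant correlation, the gap $\mu-1$ is therefore at least of order $K^{-2}$. It is exponentially small when the squared correlation can move across $1/2$.

## 7 Other iterations

### Extrapolation

A *freezing scheme with constant $C\ge1$* consists of continuous maps
$$\Phi_j:[0,T]\times\mathbb R^{j+2}\to[1/C,\infty),\qquad j\ge0,$$
which are $C$-Lipschitz on $\mathbb R^{j+2}$ for the maximum norm. They may depend on $K$ and on the desired accuracy. Let $q_{-1}$ solve (1) without its nonlinear term, let $q_0=p_0$, and put
$$R_j(t)=\Phi_j(t,q_{-1}(t),\dots,q_j(t)),\qquad q_{j+1}=\Psi(R_j).$$
The output after $k$ steps is $R_k(0)$.

In the markets (7), iteration (2) is such a scheme with $C=e^K$. Over-relaxation and any other prescribed linear extrapolation are also included, after truncation from below at $e^{-K}$. If the absolute values of the coefficients sum to $e^{O(K)}$, then $\log C=O(K)$.

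**Theorem 7.1** *Let $K\ge20$ and $0<\varepsilon\le1/36$. Suppose that a freezing scheme with constant $C$ satisfies $|R_k(0)-p(0)|\le\varepsilon p(0)$ in every ladder market with $M=e^K$. Then*
$$k+1\ge\frac{e^{K/2}\log(1/\varepsilon)}{20\log(6C^2)}.$$

**Proof:** Take $\eta=3/4$ and $n=\lfloor(6\omega)^{-1}\log(1/(6\varepsilon))\rfloor$. We compare the ladder market having $\gamma=M$ on $S_n$ with the one having $\gamma=1$ on $S_n$. Quantities in the second market carry a bar.

*The solutions differ.* By (10), $\omega P(0)=v_1/v_2$ and $\omega\bar P(0)=\bar v_1/\bar v_2$, where $v=U^n(1,\omega)'$ and $\bar v=U^n(\omega,1)'$. The row sums of $U$ are at most $1+3\omega$, and $\det U=1$. Hence
$$1-\frac{\bar p(0)}{p(0)}=\frac{1-\omega^2}{v_1\bar v_2}\ge\tfrac12e^{-6n\omega}\ge3\varepsilon.$$
Since $p(0)\ge1/M$, accuracy in both markets requires
$$R_k(0)-\bar R_k(0)\ge\varepsilon/M.\tag{17}$$

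*The iterates are close.* On $[0,\tau]$ we have $r=\theta=0$, and all $q_j,\bar q_j$ lie in $[1/M,1]$. For $t$ in round $i$ put $w(t)=2^{i-n}\mathbf 1_{S_{i-1}}$. Under any measure $\mathbb Q$ for which $B$ is an $\{\mathcal F_t\}$-Brownian motion,
$$\mathbb Q(S_l\mid\mathcal F_t)\le4^{i-l}\mathbf 1_{S_{i-1}},\qquad l\ge i.\tag{18}$$

We claim that
$$\max_{l\le j}|q_l-\bar q_l|\le c_jw,\qquad c_j=M(6C^2)^j.$$
For $j=0$ this follows from (18), since $q_{-1}=E_t[\gamma/M]$ and $1/q_0=E_t[M/\gamma]$. Assume the claim for $j$. Then
$$|R_j-\bar R_j|\le Cc_jw\le C^2c_jwR_j.$$

Let $Z_1$ be the $W$-integrand of $q_{j+1}$, put $u=-Z_1/R_j$, and let $\mathbb Q$ have density $\mathcal E(2\int u\,dW)_\tau$. Under $\mathbb Q$, the drift of $q_{j+1}$ is $-u^2R_j$. Completing the square shows that the drift of $\bar q_{j+1}$ is at least $-u^2\bar R_j$. Consequently, for all $t\le\tau$,
$$E^{\mathbb Q}_t\int_t^\tau u^2R_j\,ds\le1,$$
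$$\bar q_{j+1}(t)-q_{j+1}(t)\le E_t^{\mathbb Q}\Big[\mathbf 1_{S_n}+C^2c_j\int_t^\tau wu^2R_j\,ds\Big].$$
Split the last integral into rounds, and apply the first bound at the start of each piece. By (18), its conditional expectation is at most
$$w(t)\Big(1+\sum_{l\ge1}2^l4^{1-l}\Big)=5w(t).$$
Thus $\bar q_{j+1}-q_{j+1}\le(1+5C^2c_j)w\le c_{j+1}w$. Exchanging the two markets proves the claim.

At time $0$ the claim gives $|R_k(0)-\bar R_k(0)|\le CM(6C^2)^k2^{1-n}$. With (17), this yields
$$(k+1)\log(6C^2)\ge n\log2-2K-\log(1/\varepsilon).$$
Finally $n\ge\frac1{12}e^{K/2}\log(1/\varepsilon)-1$, and the result follows for $K\ge20$. ■

### Policy iteration

For comparison we treat the classical linearization method; see Kleinman (1968) and, for SREs, Peng (1992). It shows that the exponential cost is not intrinsic to (1).

In normalized variables, start from $\hat P_0=E_t[\gamma]$. Given $\hat P_k$ with integrand $\hat L$, put
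$$X=\mathcal E\Big(-\int(\hat L_1/\hat P_k)'d\tilde W\Big),\qquad \hat P_{k+1}(t)=E_t[\gamma X(T)^2]/X(t)^2.$$

**Proposition 7.1** *In every market in $\mathcal M(K)$, we have $0\le1-P/\hat P_k\le(1-e^{-K})^{2^k}$.*

**Proof:** Suppose that $P\le\hat P_k\le cP$, and that $\hat P_k$ has drift $|\hat L_1|^2/\hat P_k-\rho\hat P_k$ with $\rho\ge0$. This holds for $k=0$ with $c=M$.

The process $Y=X\hat P_k$ satisfies $dY=Y\{-\rho\,dt+(\hat L_2/\hat P_k)'dB\}$. Hence $XY$ has drift $-\rho XY$, while $Y^2/P$ has drift
$$(Y^2/P)\big\{-2\rho+|\hat L_2/\hat P_k-L_2/P|^2\big\}.$$
It follows that $2cXY-Y^2/P$ is a nonnegative supermartingale. Therefore
$$(2c-1)\hat P_{k+1}\le2c\hat P_k-\hat P_k^2/P\le c^2P.$$
Replacing $c$ by $c^2/(2c-1)$ squares $1-1/c$.

It remains to check the other induction hypotheses. Since $1/\hat P_k$ is a bounded submartingale, $X$ is the exponential of a BMO martingale. It is square integrable by the last display. Thus $X^2P$, which has nonnegative drift, is a true submartingale, and $\hat P_{k+1}\ge P$. Finally, let $Z$ be the integrand of $\hat P_{k+1}$ and put $u=\hat L_1/\hat P_k$. The drift of $\hat P_{k+1}$ is $2u'Z_1-|u|^2\hat P_{k+1}\le|Z_1|^2/\hat P_{k+1}$. ■

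## 8 Conclusion

For markets with bounded parameters satisfying (3), we have determined the worst-case speed of Lim's iteration. The number of exactly solved steps is asymptotic to $s(\varepsilon)e^{K/2}$ as $K\to\infty$, and the convergence factor for fixed $K$ is $1/\mu$. The slow markets are those in which news about the risk premium arrives alternately through traded and untraded noise.

These are worst-case statements, and Corollary 6.1 identifies classes of markets in which convergence is much faster. Theorem 7.1 rules out pointwise Lipschitz extrapolation as a remedy. It does not cover rules which use the martingale integrands or global information about the iterates.

## Appendix

**Proof of Lemma 5.1:** Put
$$z=(\beta M)^{-1/2}\le1,\qquad\Delta=(1-\beta)z,\qquad\kappa=\kappa_\beta=1+\Delta,\qquad\nu=1+2\Delta,\qquad x_*=Mz.$$
Then $x_*\in[1,M]$ and $\beta\Delta x_*=1-\beta$. With $y(x)=(\nu x_*/x-\Delta)/\kappa$, define
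$$\phi(x)=\phi_\beta(x)=\begin{cases}1-\beta+\beta x,&1\le x\le x_*,\\ \kappa\beta x_*\,y(x)^{-1/\nu},&x_*\le x\le M.\end{cases}$$
On $[x_*,M]$ the function $y$ decreases from $1$ to $z(\beta+2\Delta)/\kappa>0$. The two formulas agree at $x_*$.

*Property 2.* Let $w=x\phi'/\phi$. The property reads $x^2\phi''/\phi=2(\kappa w^2-w)^+$. On the left piece $\phi''=0$ and $0<w\le1/\kappa$, with equality at $x_*$. On the right piece,
$$w=\frac{x_*}{\nu x_*-\Delta x}\ge\frac1\kappa,\qquad xw'=\nu w^2-w,$$
again with $w(x_*)=1/\kappa$. Hence $x^2\phi''/\phi=xw'+w^2-w=2(\kappa w^2-w)$ there. This proves property 2, and shows that $\phi$ is $C^2$ and convex.

*Property 1.* Convexity gives $\phi\ge1-\beta+\beta x\ge\beta x$. Since $y\le1$ and $\beta\Delta\le2(1-\beta)$,
$$\frac{\phi(M)}M\le\frac{\kappa\beta z}{y(M)}=\frac{\kappa^2\beta}{\beta+2\Delta}\le1.$$
Together with $\phi(1)=1$ and convexity, this gives $\phi\le x$.

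*Property 3.* Fix $\beta$ and let $M\to\infty$, so that $z\to0$ and $x_*\to\infty$. We claim that, uniformly on $[1,M]$,
$$\frac{\phi_\beta(x)}\beta=(1+o(1))\,\frac{x+1/\beta-1}{1-(1-\beta)x/M}.\tag{19}$$
On the left piece this holds because $x/M\le z$. On the right piece, $\beta z/2\le y\le1$ and $1-1/\nu\le2z$, so $y^{-1/\nu}=(1+o(1))/y$. Therefore
$$\phi_\beta(x)=(1+o(1))\frac{\kappa^2\beta x}{\nu-(1-\beta)x/M}.$$
This gives (19), since the denominator is at least $\beta$ and $x\ge x_*\to\infty$. The fraction in (19) is decreasing in $\beta$, which proves property 3. ■
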